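# Bring Your Sheaves into the Fold: What Learned Sheaf Cohomology Can Distinguish

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent sheaf cohomology with a learned orthogonal connection separates some attributed graphs that ordinary persistence cannot. We determine exactly which pairs it separates. Two connected graphs have the same zeroth sheaf Betti number for every feature-conditioned connection if and only if their Stallings cores have the same sheaf Laplacian spectrum for every such connection. Thus, as the connection varies, the multiplicity of the eigenvalue zero determines the entire spectrum of the core. The condition is decidable in polynomial time, and the characterization extends to disconnected graphs and to barcodes. If at most $m$ vertices share an embedding, stalk dimension $4m$ separates every pair that any dimension separates, and dimension $m-1$ can be necessary. The method also extends Gassmann's criterion to infinite index. Two finitely generated subgroups of a free group are almost conjugate in every finite quotient exactly when, after conjugation, they are almost conjugate finite-index subgroups of a common subgroup.

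## 1 Introduction

The expressive power of graph persistence with constant coefficients is known. Some edge-color filtration separates two graphs in degree zero exactly when deleting some set of colors leaves them with different numbers of components (Immonen et al., 2023, Theorem 2). ShePHerD (Anonymous, 2026) replaces constant coefficients by an orthogonal connection computed from the features. Its authors exhibit one pair of graphs that the constant-coefficient descriptors confuse and that $\dim H^0$ separates under a suitable connection.

This raises a question: *which pairs of graphs can the cohomology of a learned coefficient system tell apart, and how large must the stalks be?* For spectra, the method of moments turns such questions into counts of closed walks. It does not apply to the dimension of a kernel, which is an integer that jumps on thin sets of connections. Since the stalk dimension is unbounded, it is not even evident that the question is decidable.

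We show that *the Betti numbers determine the full spectrum of the graph that remains after folding and pruning, and are determined by it*. The proof builds, from each folded graph $X$, a quaternionic connection whose sections count the finite covers of the input that map into $X$. These counts form a block triangular system whose diagonal blocks are Gram matrices. Table 1 lists the results.

**Table 1: Summary of results.**

| Result | Reference |
|---|---|
| Exact, polynomial-time criterion for equality of all sheaf Betti numbers | Theorem 3.3 |
| Betti numbers determine the spectrum of the core | Corollary 3.4 |
| Exact criterion for barcodes | Corollary 3.5 |
| Linear stalk dimension is sufficient and necessary | Theorem 3.3, Proposition 3.7 |
| Gassmann's criterion for subgroups of infinite index | Theorem 3.8 |

**Related work.** When the folded graphs are coverings of a common base, the answer is classical. Two subgroups of a finite group have fixed spaces of equal dimension in every representation exactly when they are almost conjugate (Gassmann, 1926; Sunada, 1985; see Leininger et al., 2007, Proposition 2.4). One proves this by testing against the two permutation representations. Ranks of linear pencils at *arbitrary* matrices likewise determine matrix tuples (Derksen et al., 2023). A general folded graph, however, supplies only partial permutations, and these are not admissible orthogonal transports.

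For subgroups of infinite index, Bogopolski and Grunewald (2010) show that finite quotients of a free group detect *conjugacy*, and Chagas and Zalesskii (2016) extend this to hyperbolic 3-manifold groups. Bogopolski and Bux (2016) pass from elementwise conjugacy to virtual conjugacy, which carries no multiplicities. To our knowledge, almost conjugacy in all finite quotients had not been characterized. Commensurators play a similar role for infinite-dimensional induced representations (Burger and de la Harpe, 1997).

We use folding and fiber products (Stallings, 1983), completion to a covering (Hall, 1949), and the automaton description of commensurators (Silva and Weil, 2010). The passage from walk counts to spectra is standard for transplantation and gain graphs (Herbrich, 2015; Cavaleri and Donno, 2021).

## 2 Background

This section fixes conventions for graphs, connections and filtrations.

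**Notation.** Graphs are finite. A graph has vertices and *darts* (oriented edges). A dart $e$ has an origin $o(e)$, a terminus $t(e)$ and a reverse $\bar e$. We allow loops, multiple edges and *half-loops*, which are darts with $\bar e=e$. The degree of $v$ is the number of darts with origin $v$.

A graph morphism is an *immersion* if it is injective on the darts at each vertex, and a *covering* if it is bijective on them. A nonempty closed path $e_1\cdots e_l$ is *cyclically reduced* if $e_{i+1}\ne\bar e_i$ for all $i$ modulo $l$. The group $\pi_1$ consists of closed paths at a base vertex modulo cancellation of $e\bar e$. For a connected graph it is a free product, with one $\mathbb Z/2$ for each half-loop and one $\mathbb Z$ for each other edge outside a spanning tree.

### 2.1 Connections

A *connection* $R$ of stalk dimension $d$ assigns $R_e\in O(d)$ to each dart, with $R_{\bar e}=R_e^{-1}$. The space $H^0$ consists of the *sections*: families of vectors $x_v\in\mathbb R^d$ with $x_{t(e)}=R_ex_{o(e)}$ for all $e$. It is the kernel of the sheaf Laplacian, the symmetric operator with quadratic form $\frac12\sum_e\|x_{t(e)}-R_ex_{o(e)}\|^2$. On a connected graph, sections correspond to the vectors at one vertex that are fixed by transport around all closed paths.

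### 2.2 The type graph

Fix attributed graphs $G,G'$ with edge attributes $z_{uv}$ and vertex embeddings $h_v$. The embeddings may be raw attributes or the output of an encoder. The *type* of a dart $(u,v)$ is $(h_u,h_v,z_{uv})$. The embeddings and types that occur are the vertices and darts of the *type graph* $B$, and both $G$ and $G'$ map to $B$. Types with $h_u=h_v$ are half-loops of $B$.

A feature-conditioned connection is the pullback of a connection $\rho$ on $B$. For a graph $X$ over $B$, write
$$\beta(X,\rho)=\dim H^0(X;\rho),$$
and let $L(X,\rho)$ be its sheaf Laplacian. For a closed path $\gamma$ in $B$, possibly of length zero, let $N_\gamma(X)$ be the number of its closed lifts to $X$. Call $X$ *folded* if $X\to B$ is an immersion. Below, $B$ may be any finite graph.

We allow all connections on $B$, as does Theorem 3.7 of Anonymous (2026). The learner in Equation (2) of that paper, given an interpolating MLP, produces exactly the $SO(d)$ connections that are the identity on half-loops. To apply our criteria to that learner, first contract the edges over half-loops and delete the half-loops from $B$. This preserves $H^0$, and the test connections of Theorem 3.3 lie in $SO(4m)$.

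### 2.3 Persistence

A filtration assigns a value to each unoriented type. Its sublevel graphs are the graphs $G_S$, which contain all vertices and the darts with type in a reversal-closed set $S$. The first is $G_\emptyset$. Restriction along the filtration gives barcodes for $H^0$ and $H^1$.

## 3 What Sheaf Cohomology Can Distinguish

We first identify what cohomology forgets and then show that it determines the spectrum of what remains. All proofs are in Appendix A.

### 3.1 Cores

A *fold* identifies two distinct darts with the same origin and type, along with their reverses and their termini. A *pruning* removes a vertex of degree one together with its edge, provided that edge is not a half-loop. Apply these moves until neither is possible, and call the result $\operatorname{core}(G)$. It is folded, and each component is one of the following:

- a *point*;
- a vertex with a *single half-loop*;
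- a *segment*, that is, a path of length at least zero with a half-loop at each end;
- a *cycle*, with no half-loops;
- a *branching* graph, with all degrees at least two and some degree at least three.

A segment $P$ has a double cover $\widetilde P$ that changes sheets at the half-loops. This cover is a folded cycle.

**Definition 3.1.** The *doubled core* $K(G)$ consists of two copies of each cycle and each branching component of $\operatorname{core}(G)$, and one copy of $\widetilde P$ for each segment $P$. The *index term* $\lambda_G$ is a formal linear form in the symbols $d$ and $\operatorname{tr}\rho_a$, where $a$ ranges over half-loops of $B$. It is the sum of

- $2d$ for each point,
- $d+\operatorname{tr}\rho_a$ for each single half-loop of type $a$,
- $\frac12(\operatorname{tr}\rho_a+\operatorname{tr}\rho_b)$ for each segment with end types $a,b$.

**Proposition 3.2.** *For every connection $\rho$ on $B$,*
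$$2\beta(G,\rho)=2\beta(\operatorname{core}(G),\rho)=\beta(K(G),\rho)+\lambda_G(\rho).$$

### 3.2 Expressive power

Let $m\ge1$ bound the number of vertices that a connected component of $G$ or $G'$ has over any one vertex of $B$.

**Theorem 3.3.** *The following are equivalent, and can be decided in polynomial time.*

1. *$\beta(G,\rho)=\beta(G',\rho)$ for every connection $\rho$ of every stalk dimension.*
2. *$\beta(G,\rho)=\beta(G',\rho)$ for every connection with values in $SO(4m)$.*
3. *$\lambda_G=\lambda_{G'}$, and $N_\gamma(K(G))=N_\gamma(K(G'))$ for every closed path $\gamma$ in $B$.*
4. *$\lambda_G=\lambda_{G'}$, and $L(K(G),\rho)$ and $L(K(G'),\rho)$ are isospectral for every $\rho$.*

For connected graphs, neither the doubling nor the index term is needed in the spectral statement.

**Corollary 3.4.** *Connected graphs $G,G'$ satisfy $\beta(G,\rho)=\beta(G',\rho)$ for every $\rho$ if and only if $L(\operatorname{core}(G),\rho)$ and $L(\operatorname{core}(G'),\rho)$ are isospectral for every $\rho$.*

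### 3.3 Barcodes

In this subsection $G$ and $G'$ are ordinary attributed graphs, without half-loops. The next result is the learned-coefficient counterpart of the criterion of Immonen et al. (2023).

**Corollary 3.5.** *The graphs $G,G'$ have the same barcodes in degrees zero and one, for every filtration and every connection, if and only if they have equally many edges of each type and every pair $(G_S,G'_S)$ satisfies condition 3 of Theorem 3.3. If some connection separates their barcodes, then one in $SO(4m)$ does.*

On inputs that are already cores, such as properly edge-colored graphs of minimum degree at least two, the final Betti number is as expressive as the whole filtration.

**Corollary 3.6.** *Let $G,G'$ be folded with minimum degree at least two, and suppose that $\beta(G,\rho)=\beta(G',\rho)$ for every $SO(4m)$ connection. Then, for every filtration and every connection, their barcodes agree and their sublevel graphs have isospectral sheaf Laplacians at every level.*

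The bound $4m$ is optimal up to a factor $4+o(1)$, even with the help of a filtration.

**Proposition 3.7.** *For every $m\ge7$ there are two connected simple attributed graphs on $4m$ vertices, with $m$ vertices of each attribute, whose barcodes agree for every filtration and every connection of stalk dimension at most $m-2$. A connection of stalk dimension $m-1$ separates them.*

So the stalk dimension at which barcodes reach their full power on $n$-vertex graphs is $\Theta(n)$.

### 3.4 Subgroups of free groups

Two finite-index subgroups of a group are *almost conjugate* if the actions on their cosets have the same permutation character.

**Theorem 3.8.** *Let $H,H'$ be finitely generated subgroups, of any index, of a free group $F$ of finite rank. The following are equivalent, and can be decided in polynomial time from words generating $H$ and $H'$.*

1. *$\dim V^H=\dim V^{H'}$ for every finite-dimensional orthogonal representation $V$ of $F$.*
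2. *The images of $H$ and $H'$ are almost conjugate in every finite quotient of $F$.*
3. *Some subgroup $C\le F$ contains $H$ and a conjugate of $H'$ as almost conjugate subgroups of finite index.*
4. *$\mathbb Q[F/H]\cong\mathbb Q[F/H']$ as $\mathbb QF$-modules.*

## 4 Examples

**The ShePHerD pair.** The graphs in Theorem 3.7 of Anonymous (2026) are blue 8-cycles with four red chords, of lengths $3,3,4,4$ in $G_1$ and $4,4,4,4$ in $G_2$. The type graph is one vertex with half-loops $b$ and $r$. The blue cycle folds to a single edge joining the even class to the odd class.

In $G_2$ the chords become a red half-loop at each end, so $\lambda_{G_2}=\operatorname{tr}\rho_r$. In $G_1$ the odd chords force a further fold, leaving one vertex with two half-loops. Hence $\lambda_{G_1}=\frac12(\operatorname{tr}\rho_b+\operatorname{tr}\rho_r)$. The index terms differ, so Theorem 3.3 certifies the separation without a search over connections.

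**Why segments are doubled.** Let $B$ have one vertex, a half-loop $a$ and a loop $g\neq\bar g$. Take the two segments that read $\bar gag$ and $ga\bar g$, each with half-loops of type $a$ at both ends. They have the same double cover and the same index term, hence the same Betti numbers. Yet $ag\bar g$ has no closed lift in the first and two in the second. Walks must therefore be counted in the doubled core.

## 5 Conclusion

With a learned orthogonal coefficient system, the sheaf Betti numbers of a connected graph carry exactly the spectral information of its core. Equality can be tested by folding and linear algebra, and stalks of linear dimension attain the full distinguishing power.

**Limitations and future work.** We classify Betti numbers and barcodes for fixed embeddings. We do not classify the decorations that ShePHerD attaches to individual bars, and we do not claim that training finds a separating connection. The optimal stalk dimension between $m-1$ and $4m$ remains open.

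No algorithmic criterion extends to 2-complexes. Give a connected simplicial 2-complex distinct vertex attributes, and consider connections that are flat on its triangles. The complex and a spanning tree have equal $\dim H^0$ for all such connections exactly when $\pi_1$ has no nontrivial orthogonal representation. Finitely generated linear groups are residually finite, so this means that $\pi_1$ has no nontrivial finite quotient. That property of finitely presented groups is undecidable (Bridson and Wilton, 2015, Theorem A).

## A Proofs

### A.1 Folding and the index term

*Proof of Proposition 3.2.* Two darts with the same origin and type force a section to agree at their termini, so a fold preserves $H^0$. A section extends uniquely over a pruned edge, so a pruning also preserves $H^0$.

It remains to check the formula on each component of the core. A point has $\beta=d$, and a single half-loop has $\beta=\frac12(d+\operatorname{tr}\rho_a)$. Cycles and branching components are immediate.

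On a segment $P$, change bases so that transport along the path is the identity. The half-loops then carry involutions $s,t$ conjugate to $\rho_a,\rho_b$. Write $E_s^\pm,E_t^\pm$ for their eigenspaces. Then $\beta(P,\rho)=\dim(E_s^+\cap E_t^+)$, while the sections on $\widetilde P$ correspond to
$$\{x:sx=tx\}=(E_s^+\cap E_t^+)\oplus(E_s^-\cap E_t^-).$$
The last summand is $(E_s^++E_t^+)^\perp$. Therefore
$$\beta(\widetilde P,\rho)=2\beta(P,\rho)+d-\dim E_s^+-\dim E_t^+=2\beta(P,\rho)-\tfrac12(\operatorname{tr}s+\operatorname{tr}t).\qquad\square$$

### A.2 Counting covering components

The fiber product $Y\times_BX$ consists of the pairs of vertices, and the pairs of darts, with the same image in $B$. For folded $X,Y$ with $Y$ connected, define
$$\langle Y,X\rangle=\#\{\text{components of }Y\times_BX\text{ whose projection to }Y\text{ is a covering}\}.$$

The *language* $\Lambda(x)$ of a vertex $x$ of a folded graph is the set of paths in $B$ that lift to paths starting at $x$. It includes the path of length zero. If a dart of type $\sigma$ leads from $x$ to $x'$, then
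$$\Lambda(x')=\{\gamma:\sigma\gamma\in\Lambda(x)\}.\tag{1}$$
So the languages of a connected folded graph $Y$ are the vertices of a folded graph $Q(Y)$, with one dart of type $\sigma$ at $\Lambda$ whenever $\sigma\in\Lambda$. The map $Y\to Q(Y)$ is a covering. By (1), any one of its vertices determines $Q(Y)$.

Fix a base vertex $q$ in each such graph $Q$. If $Q(Y)=Q$, let $\chi_Y$ be the permutation character of $\pi_1(Q,q)$ on the fiber $Y_q$.

**Lemma A.1.** *Let $Y_1,\dots,Y_r$ be connected folded graphs, and let $c_i\in\mathbb R$ satisfy $\sum_ic_i\langle Y_i,Y_j\rangle=0$ for every $j$. Then, for every $Q$,*
$$\psi_Q:=\sum_{i:\,Q(Y_i)=Q}c_i\chi_{Y_i}=0.$$

*Proof. An order on the graphs $Q$.* By (1), the relations $\Lambda(y)\subseteq\Lambda(x)$ and $\Lambda(y)=\Lambda(x)$ propagate along the darts of $Y\times_BX$. Darts are reversible, so each relation holds at every vertex of a component or at none. By path lifting, the component of $(y,x)$ covers $Y$ exactly when $\Lambda(y)\subseteq\Lambda(x)$.

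Consequently, if one language of $Y$ is contained in a language of $X$, then every language of $Y$ is. The same holds for strict containment. Taking $X=Y$ and considering a maximal language shows that no language of $Y$ strictly contains another.

Write $Q\preceq Q'$ if some language of $Q$ is contained in one of $Q'$. This relation is transitive by the preceding paragraph. It is also antisymmetric. Indeed, $Q\preceq Q'\preceq Q$ gives $\Lambda_1\subseteq\Lambda'\subseteq\Lambda_2$ with $\Lambda_1,\Lambda_2$ in $Q$ and $\Lambda'$ in $Q'$. All three are then equal, so $Q=Q'$.

*The counts as inner products.* Let $Q(Y)=Q$, and let $X$ be connected and folded. By (1), $\pi_1(Q,q)$ acts on
$$\Omega=\{x\in V(X):q\subseteq\Lambda(x)\}.$$
Let $\theta_{Q,X}$ be the character of this action. The covering components of $Y\times_BX$ correspond to the orbits on $Y_q\times\Omega$. Burnside's lemma gives
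$$\langle Y,X\rangle=(\chi_Y,\theta_{Q,X}),$$
where the inner product is taken in a finite quotient through which all the actions under consideration factor. We have $\theta_{Q,X}=0$ unless $Q\preceq Q(X)$. If $Q(X)=Q$, then $\Omega=X_q$ and $\theta_{Q,X}=\chi_X$.

*Elimination.* The hypothesis now reads $\sum_Q(\psi_Q,\theta_{Q,Y_j})=0$. Suppose that some $\psi_Q$ is nonzero, and choose a $\preceq$-minimal such $Q$. For each $j$ with $Q(Y_j)=Q$, all other terms vanish, leaving $(\psi_Q,\chi_{Y_j})=0$. Multiplying by $c_j$ and summing gives $(\psi_Q,\psi_Q)=0$, a contradiction. $\square$

### A.3 Quaternionic test connections

A *labeling* $p$ of a graph assigns a unit quaternion $p_e$ to each dart. We require $p_{\bar e}=p_e^{-1}$ if $\bar e\ne e$, and $p_e$ purely imaginary if $e$ is a half-loop. For a path $\gamma=e_1\cdots e_l$, put $p_\gamma=p_{e_l}\cdots p_{e_1}$. We identify unit quaternions with $SU(2)$, so $\operatorname{tr}=2\operatorname{Re}$. The next lemma is a form of the leading-term argument for trace polynomials (Horowitz, 1972).

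**Lemma A.2.** *If $\gamma$ is cyclically reduced and traverses $e$, then $\operatorname{tr}p_\gamma$ depends nontrivially on the label of the edge $\{e,\bar e\}$.*

*Proof.* Independence of that label would be a polynomial identity. It would extend to the Zariski closures of the label sets, namely $SL_2(\mathbb C)$ and, for half-loops, its trace-zero elements. So it suffices to find dependence there.

Choose pairwise distinct lines $\ell_f\subset\mathbb C^2$, one for each dart, and one variable $t_f=t_{\bar f}$ for each edge. If $f\ne\bar f$, let $M_f$ be the projection onto $\ell_f$ along $\ell_{\bar f}$, and set $p_f=t_fM_f+t_f^{-1}M_{\bar f}$. If $f=\bar f$, set
$$p_f=\begin{pmatrix}0&t_f\\-t_f^{-1}&0\end{pmatrix}$$
in a basis whose first vector spans $\ell_f$, and let $M_f$ be the coefficient of $t_f$. In both cases $M_f$ has rank one, image $\ell_f$ and kernel $\ell_{\bar f}$.

The coefficient of $\prod_it_{e_i}$ in $\operatorname{tr}p_\gamma$ is $\operatorname{tr}(M_{e_l}\cdots M_{e_1})$. It is nonzero because $\ell_{e_i}\ne\ell_{\bar e_{i+1}}$ for all $i$ modulo $l$. This monomial involves $t_e$. $\square$

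Put $w(Y)=2$ if $Y$ is a cycle and $w(Y)=1$ if $Y$ is branching.

**Lemma A.3.** *Let $X$ be a folded graph, possibly empty, with at most $m$ vertices over each vertex of $B$. There is an $SO(4m)$ connection $\rho^X$ on $B$, traceless on every half-loop, such that*
$$\beta(Y,\rho^X)=w(Y)\,\langle Y,X\rangle$$
*for every connected folded $Y$ that is a cycle or is branching.*

*Proof. Construction.* Add vertices to $X$ until every fiber has $m$ elements. Each type defines a partial injection between fibers. Extend these to bijections, using inverse bijections for reverse types. For a half-loop of $B$, extend the partial involution by fixed points. This gives an $m$-sheeted covering $Z\to B$ that contains $X$.

The pairs $(p,p')$ of labelings of $Z$ that agree on $X$ form a product of spheres $S^2$ and $S^3$. A nonzero analytic function on this connected manifold vanishes only on a null set. By Lemma A.2, we may therefore choose a pair such that, for all of the countably many cyclically reduced paths $\gamma$ in $Z$:

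- (a) $p_\gamma$ is not real;
- (b) $\operatorname{tr}p_\gamma\ne\operatorname{tr}p'_\gamma$ if $\gamma$ uses a dart outside $X$.

Give $Z$ the connection with stalk $\mathbb H=\mathbb R^4$ and transport
$$x\longmapsto p_e\,x\,(p'_e)^{-1}.$$
On a half-loop this map is an involution, and its trace is $4\operatorname{Re}p_e\operatorname{Re}p'_e=0$.

Let $\rho^X$ be the pushforward to $B$. Its stalk is the direct sum of the $m$ stalks in a fiber, and its transports are block permutation matrices with blocks in $SO(4)$. These lie in $SO(4m)$ and are traceless on half-loops. Sections of $\rho^X$ on $Y$ are the same as sections of the quaternionic connection pulled back to $Y\times_BZ$.

Let $C$ be a component of $Y\times_BZ$. It covers $Y$ and immerses in $Z$. In particular, all its degrees are at least two.

*Components that leave $X$.* Every dart of $C$ lies on a cyclically reduced path. To see this, choose a permutation $\nu$ of the darts that preserves origins and has no fixed point. The cycles of the permutation $e\mapsto\nu(\bar e)$ are cyclically reduced paths.

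Suppose that a dart of $C$ maps outside $X$. A cyclically reduced path through it maps to a path $\gamma$ as in (b). A nonzero section would give $x\ne0$ with $p_\gamma=xp'_\gamma x^{-1}$, contradicting (b). So $C$ contributes nothing.

*Components that map into $X$.* These are exactly the components counted by $\langle Y,X\rangle$. On them $p=p'$, so sections correspond to the quaternions that commute with $p_\gamma$ for all closed paths $\gamma$ at a base vertex of $C$.

If $Y$ is a cycle, so is $C$. By (a), this centralizer has dimension two.

If $Y$ is branching, so is $C$. Suppose that $C$ has $l$ half-loops and $k$ other edges outside a spanning tree. Counting degrees gives $2k+l>2$. Thus $\pi_1(C)$ has at least two free factors and is nonabelian. Each nontrivial element is conjugate to a cyclically reduced path or to a half-loop, so its quaternion is not real. Hence $\pi_1(C)$ embeds in $SU(2)/\{\pm1\}$. Two of the quaternions therefore fail to commute, and the centralizer is $\mathbb R$. $\square$

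### A.4 The characterization

*Proof of Theorem 3.3.* The implication $1\Rightarrow2$ is trivial, and $4\Rightarrow1$ follows from Proposition 3.2.

**$3\Rightarrow4$.** For a folded graph $X$, let $A_\sigma$ send each vertex to the terminus of its dart of type $\sigma$, or to zero if there is none. Then
$$L(X,\rho)=\sum_\sigma\big(A_{\bar\sigma}A_\sigma\otimes I-A_\sigma\otimes\rho_\sigma\big).\tag{2}$$
The trace of $A_{\sigma_l}\cdots A_{\sigma_1}$ is $N_\gamma(X)$ if $\gamma=\sigma_1\cdots\sigma_l$ is a closed path, and zero otherwise. So, for each $\rho$, the numbers $N_\gamma(X)$ determine $\operatorname{tr}L(X,\rho)^k$ for all $k\ge0$, and hence the spectrum.

**$2\Rightarrow3$.** List the components of $K(G)$ and $K(G')$ as $Y_1,\dots,Y_r$, with $c_i=1$ for the former and $c_i=-1$ for the latter. Write $\lambda_G-\lambda_{G'}=\alpha d+\sum_a\alpha_a\operatorname{tr}\rho_a$. By Proposition 3.2, every $SO(4m)$ connection satisfies
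$$\sum_ic_i\beta(Y_i,\rho)+4m\alpha+\sum_a\alpha_a\operatorname{tr}\rho_a=0.\tag{3}$$
Taking $\rho=\rho^\emptyset$ gives $\alpha=0$. Folding and pruning do not enlarge the fibers of a component. We may therefore take $\rho=\rho^X$ for any component $X$ of either core, which gives
$$\sum_ic_i\,w(Y_i)\langle Y_i,X\rangle=0.\tag{4}$$

Equation (4) also holds for $X=\widetilde P$, where $P$ is a segment of either core, because $\langle Y_i,\widetilde P\rangle=2\langle Y_i,P\rangle$. Indeed, both counts vanish if $Y_i$ is branching. If $Y_i$ is a cycle, a covering component of $Y_i\times_BP$ is a cycle immersed in $P$. It runs back and forth along $P$ and crosses an even number of half-loops. Its preimage in $Y_i\times_B\widetilde P$ thus has two components.

So (4) holds for every $X=Y_j$. The weight $w(Y_i)$ depends only on $Q(Y_i)$, since coverings preserve degrees. Lemma A.1, applied to the coefficients $c_iw(Y_i)$, now gives
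$$\sum_{i:\,Q(Y_i)=Q}c_i\chi_{Y_i}=0\quad\text{for every }Q.$$

A closed lift of $\gamma$ to $Y_i$ projects to a closed lift $\gamma'$ in $Q(Y_i)$. The number of closed lifts above $\gamma'$ is the value of $\chi_{Y_i}$ on $\gamma'$, conjugated to the base vertex. Summing over $Q$ and $\gamma'$ gives $\sum_ic_iN_\gamma(Y_i)=0$, which is the required equality of counts.

By the argument for $3\Rightarrow4$, the first sum in (3) then vanishes for every $\rho$. Changing a single $\rho_a$ from $I$ to $-I$, both of which lie in $SO(4m)$, gives $\alpha_a=0$. Thus $\lambda_G=\lambda_{G'}$.

**The algorithm.** Each fold or pruning removes a dart, so the doubled cores and index terms are computable in polynomial time. To compare the counts, we use the span computation of Tzeng (1992). Consider the algebra generated by the pairs $(A_\sigma,A'_\sigma)$ for the two doubled cores and the pairs of projections onto fibers. Its dimension is at most $|V(K(G))|^2+|V(K(G'))|^2$.

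Starting from the identity, multiply retained elements by generators, and retain a product when it is linearly independent of those already retained. This produces a basis in polynomially many steps, and all products are pairs of $0/1$ matrices. The counts agree exactly when the two traces agree on each basis element. $\square$

*Proof of Corollary 3.4.* Isospectral cores have kernels of equal dimension, which gives one direction.

Conversely, equal Betti numbers give $\lambda_G=\lambda_{G'}$. The two cores are therefore both points, both single half-loops of the same type, both segments with the same end types, or both among the cycles and branching graphs. The first two cases are immediate. The last follows from condition 4, since $K$ is then two copies of the core.

Suppose that the cores are segments $P,P'$. By condition 3, the cycles $\widetilde P$ and $\widetilde P'$ have the same length, and the word read once around the first has a closed lift in the second. This lift is cyclically reduced, so the cycles are isomorphic over $B$.

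Fix $\rho$ and take the involutions $(s,t)$ and $(s',t')$ as in Section A.1. After reversing $P'$ if necessary, we have
$$\operatorname{tr}s=\operatorname{tr}s',\qquad\operatorname{tr}t=\operatorname{tr}t',\qquad\operatorname{tr}(st)^k=\operatorname{tr}(s't')^k\quad(k\in\mathbb Z).$$
Every element of the infinite dihedral group is conjugate to one of its two generating involutions or is a power of their product. The two orthogonal representations thus have the same character, so the pairs are simultaneously conjugate. Since the segments have equal length, their Laplacians are conjugate. $\square$

### A.5 Barcodes and the lower bound

*Proof of Corollary 3.5.* All vertices are present from the start. Restriction is therefore injective on $H^0$ and surjective on $H^1$, so the barcodes are equivalent to the dimensions at each level. Every $S$ occurs as a sublevel set, and
$$\dim H^1(G_S;\rho)=\beta(G_S,\rho)-d\,|V(G)|+d\,|E(G_S)|.$$
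If all these dimensions agree for $SO(4m)$ connections, then $S=\emptyset$ gives equal vertex counts and $S=\{\sigma,\bar\sigma\}$ gives equal edge counts. Theorem 3.3 gives condition 3 for each $S$. Conversely, these conditions give equal dimensions for every connection, by Theorem 3.3 and the same formula. $\square$

*Proof of Corollary 3.6.* Here $K(G)$ and $K(G')$ are two copies of $G$ and of $G'$. Theorem 3.3 gives $N_\gamma(G)=N_\gamma(G')$ for all $\gamma$. Restricting the sum in (2) to $\sigma\in S$ shows that $G_S$ and $G'_S$ are isospectral. The paths $\sigma\bar\sigma$ count the darts of type $\sigma$, so the dimensions of $H^1$ agree as well. $\square$

*Proof of Proposition 3.7.* Let $B$ have four vertices $v_1,\dots,v_4$ with distinct attributes, and all edges except $v_3v_4$. Put $a=(1\,2\,\cdots\,m)$ and $b=(1\,2\,4)$. Let $G$ be the $m$-sheeted cover with permutation $a$ on $v_3\to v_2$, permutation $b$ on $v_4\to v_2$, and the identity on the other edges. Define $G'$ in the same way with $a^{-1}$ and $b^{-1}$.

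The three cycles of $B$ have monodromies $a,b,b^{-1}a$ in $G$ and $a^{-1},b^{-1},ba^{-1}$ in $G'$. Corresponding permutations have the same cycle type. A proper subgraph of $B$ contains at most one cycle, so $G_S\cong G'_S$ over $B$ for every proper $S$.

The conjugates of $b$ by powers of $a$ are 3-cycles whose supports form a connected hypergraph, so they generate $A_m$. Hence both graphs are connected. The two permutation representations of $\pi_1(B)$ are $\mathbf 1\oplus W$ and $\mathbf 1\oplus W'$, with $W,W'$ irreducible of dimension $m-1$. We have
$$\beta(G,\rho)=\dim\operatorname{Hom}_{\pi_1(B)}(\mathbf 1\oplus W,\rho),$$
and similarly for $G'$. For $d\le m-2$ only the trivial summand contributes, so all barcodes agree.

The connection with holonomy $W$ separates the graphs unless $W\cong W'$. In that case the permutation representations have the same kernel, so $a\mapsto a^{-1}$, $b\mapsto b^{-1}$ defines an automorphism of $A_m$ or $S_m$. For $m\ge7$, it is conjugation by a permutation. A permutation that inverts $a$ is a reflection $i\mapsto c-i$ of $\mathbb Z/m$. No reflection preserves $\{1,2,4\}$, because its cyclic gaps $1,2,m-3$ are distinct. So $W\not\cong W'$. $\square$

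### A.6 Finite quotients

The connections of Lemma A.3 generally have infinite holonomy. To work with finite quotients, we replace the quaternions by 3-adic matrices. We use Strassman's theorem, as in Skolem's method: a nonzero power series over $\mathbb Q_3$ whose coefficients tend to zero has finitely many zeros in $\mathbb Z_3$.

**Lemma A.4.** *Let $M$ be a closed subgroup of $SL_2(\mathbb Z_3)^2$ whose elements are congruent to the identity modulo $3$, and let $\mu$ be its Haar probability measure. Then*
$$T=\{(g,g')\in M:\operatorname{tr}g=\operatorname{tr}g'\}$$
*either equals $M$ or has measure zero.*

*Proof.* Fix $u,v\in M$. We have $v^n=\sum_jn^j(\log v)^j/j!$, and the coefficients tend to zero because $\log v\equiv0\pmod3$. By Strassman's theorem, $uv^n\in T$ either for all $n\ge0$ or for finitely many.

Let $E_v=\{u\in T:uv\notin T\}$. In either case, $uv^n\in E_v$ for only finitely many $n$. The functions $u\mapsto\mathbf 1_{E_v}(uv^n)$ thus tend to zero pointwise, and each has integral $\mu(E_v)$. By dominated convergence, $\mu(E_v)=0$.

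Integrating over $v$ gives $\mu(T)(1-\mu(T))=0$. If $T\ne M$, its complement is a nonempty open set, so $\mu(T)<1$. $\square$

**Lemma A.5.** *Suppose that $B$ has no half-loops. Let $Y,Y'$ be connected folded graphs of minimum degree at least two, with $\beta(Y,\rho)=\beta(Y',\rho)$ whenever $\rho$ takes values in a finite group. Then $\langle Y,X\rangle=\langle Y',X\rangle$ for every folded $X$.*

*Proof.* Complete $X$ to a covering $Z\to B$ as in Lemma A.3. In each component of $Y\times_BZ$ or $Y'\times_BZ$ that does not map into $X$, choose a cyclically reduced path through a dart that maps outside $X$.

The level-3 congruence subgroup of $SL_2(\mathbb Z)$ is Zariski dense in the irreducible variety $SL_2$. By Lemma A.2, there are labelings $p,p'$ of $Z$ with values in this subgroup that agree on $X$ and satisfy $\operatorname{tr}p_\gamma\ne\operatorname{tr}p'_\gamma$ on the finitely many chosen paths.

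For a component $C$, let $M_C\le SL_2(\mathbb Z_3)^2$ be the closure of the group of pairs $(p_\gamma,p'_\gamma)$, where $\gamma$ ranges over closed paths at a base vertex. Let $\mu_C$ be its Haar probability measure.

Take an orthogonal representation $\tau$ of the finite group $SL_2(\mathbb Z/3^k)^2$. The pushforward to $B$ of the connection $\tau(p_e,p'_e)$ takes values in a finite group. The dimension of a fixed space is the average of the character, so the hypothesis gives
$$\sum_{C\subseteq Y\times_BZ}\int f\,d\mu_C=\sum_{C\subseteq Y'\times_BZ}\int f\,d\mu_C\tag{5}$$
for $f=\operatorname{tr}\tau$. These characters span the real class functions that are invariant under inversion. Hence (5) holds for the indicator of $\operatorname{tr}g\equiv\operatorname{tr}g'\pmod{3^k}$.

Let $k\to\infty$. Each integral tends to the measure of $\{\operatorname{tr}g=\operatorname{tr}g'\}$ in $M_C$. This is one if $C$ maps into $X$. Otherwise it is zero, by Lemma A.4 and the choice of $p,p'$. So (5) becomes $\langle Y,X\rangle=\langle Y',X\rangle$. $\square$

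*Proof of Theorem 3.8.* By Frobenius reciprocity, condition 2 is equivalent to condition 1 restricted to representations with finite image. This gives $1\Rightarrow2$.

For $3\Rightarrow4$, conjugate $H'$ into $C$ as in condition 3. The rational representations $\mathbb Q[C/H]$ and $\mathbb Q[C/H']$ factor through a finite group and have the same character. They are therefore isomorphic, and we induce the isomorphism to $F$. For $4\Rightarrow1$, use $V^H\cong\operatorname{Hom}_F(\mathbb Q[F/H],V)$.

It remains to prove $2\Rightarrow3$. If one subgroup is trivial, so is the other, since $F$ is residually finite. Otherwise, let $B$ be a rose with $\pi_1(B)=F$. Represent each subgroup by a wedge of cycles spelling its generators, and let $Y,Y'$ be the cores. They have minimum degree at least two, and their fundamental groups embed in $F$ as conjugates of $H$ and $H'$ (Stallings, 1983). Their Betti numbers are the dimensions of the corresponding fixed spaces.

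Apply Lemma A.5 with $X=Y$ and $X=Y'$, and then Lemma A.1 with coefficients $1$ and $-1$. Permutation characters are nonzero, so $Q(Y)=Q(Y')=Q$ and $\chi_Y=\chi_{Y'}$. Since $Q$ is folded, $\pi_1(Q,q)$ embeds in $F$. It contains conjugates of $H$ and $H'$ as the point stabilizers of its transitive actions on $Y_q$ and $Y'_q$. A suitable conjugate of $\pi_1(Q,q)$ is the required subgroup $C$.

Finally, Theorem 3.3 applied to the two wedges decides condition 1 in polynomial time. $\square$
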